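\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\qq}{\mathbb Q}
\newcommand{\rr}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\XX}{\mathbb X}
\newcommand{\DD}{\mathbb D}
\newcommand{\Ent}{\mathbf H}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\osc}{\operatorname{osc}}

\title{Transportation cost inequalities for stochastic reaction-diffusion
equations with heavy-tailed L\'evy noises and superquadratic damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

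\begin{document}
\maketitle

\begin{abstract}
We study reaction-diffusion equations on bounded domains with a damping term of
degree $m>2$, driven by L\'evy noise with Lipschitz coefficients. Global
dissipativity is replaced by either of two conditions: the noise is
non-degenerate in the unstable directions, or it is additive and acts in a
direction that dominates the first eigenfunction. We prove that the law of the
solution on $[0,T]$, $T\ge1$, satisfies an $\alpha$-$W_1H$ inequality for the
$L^1$-metric with deviation function $cT\alpha_m(r/T)$, where
$\alpha_m(r)=r(1+r)^{m-2}\log(1+r)$. No moment of the size of the large jumps is
required, and $\alpha_m$ is optimal in this class up to constants. For a cubic
reaction term this gives Gaussian concentration, even under stable noise. If the
diffusion coefficient is bounded and the jumps have an exponentially integrable
bound, we also obtain inequalities for the transition probabilities and all
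invariant measures, with neither global dissipativity nor non-degeneracy.
\end{abstract}

\noindent\textbf{Keywords}\quad Stochastic reaction-diffusion equation;
heavy-tailed L\'evy noise; transportation cost inequality; generalized coupling

\noindent\textbf{MR Subject Classification}\quad 60E15, 60H15, 60G51

\section{Introduction}

Consider a Polish space $E$ with a continuous pseudo-metric $d$, and write
$\mathcal M_1(E)$ for the set of its Borel probability measures. For $p>0$ and
$\mu,\nu\in\mathcal M_1(E)$, put
\[
W_{p,d}(\nu,\mu)=\inf\big\{(\ee\, d(U,V)^p)^{1/p}:\ U\sim\nu,\ V\sim\mu\big\},
\qquad
\Ent(\nu|\mu)=\int_E\log\frac{d\nu}{d\mu}\,d\nu ,
\]
with $\Ent(\nu|\mu)=\infty$ unless $\nu\ll\mu$. A \emph{deviation function} is a
convex, non-decreasing, left-continuous $\alpha:[0,\infty]\to[0,\infty]$ that
vanishes at $0$. The $\alpha$-$W_1H$ inequality for $\mu$ is the statement
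\begin{equation}\label{aWH}
\alpha\big(W_{1,d}(\nu,\mu)\big)\le \Ent(\nu|\mu),\qquad \nu\in\mathcal M_1(E).
\end{equation}
For quadratic $\alpha$ it is called $W_1H$, and it expresses Gaussian
concentration of Lipschitz functions. We write
$\psi^*(r)=\sup_{\lambda\ge0}(\lambda r-\psi(\lambda))$. We shall use one half of
the dual description of \eqref{aWH}, the half that follows from the entropy
inequality and Kantorovich duality.

\begin{theorem}[Bobkov--G\"otze \cite{BG}, Gozlan--L\'eonard \cite{GL}]\label{GL}
Let $\psi:[0,\infty)\to[0,\infty]$. Suppose that
$\log\int e^{\lambda(F-\mu(F))}d\mu\le\psi(\lambda)$ for all $\lambda\ge0$ and all
bounded $1$-Lipschitz functions $F$ on $(E,d)$. Then \eqref{aWH} holds with
$\alpha=\psi^*$.
\end{theorem}

For equations with Gaussian noise there is a large literature on such
inequalities. We refer to \cite{DGW} for SDEs, to \cite{LW,WZ} for path laws of
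SPDEs, and to \cite{SZ} for invariant measures of reaction-diffusion equations with
space-time white noise.

For SDEs with jumps, Wu \cite{Wu} and Ma \cite{Ma} proved \eqref{aWH} under global
dissipativity. Majka \cite{Majka} weakened this to dissipativity at infinity, in
finite dimension and in the presence of a non-degenerate additive noise. The work
closest to ours is that of Ma and Wang \cite{MW}. They treat the reaction-diffusion
equation on $(0,1)$ with reaction term $-x^3+C_1x$, and they obtain \eqref{aWH} for
the transition probabilities, the invariant measure and the path law with the
$L^1$-metric. They need $C_1$ small enough for the equation to be globally
dissipative, and they leave open whether non-degeneracy of the noise can replace
this restriction. The transportation inequalities in all four papers require an
exponentially integrable bound on the jumps and, if there is a Gaussian part, a
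bounded diffusion coefficient. When jumps are present, their deviation functions
grow at most like $r\log r$.

Our purpose is to improve the theorem of \cite{MW} on the cubic equation. We work
in any space dimension, with damping of any degree $m>2$ and Lipschitz noise
coefficients. Theorem \ref{main} goes beyond \cite{MW} in three respects.
\begin{itemize}
\item \emph{The constant $C_1$ is arbitrary.} For the path law it suffices that
the Gaussian or the jump part be non-degenerate in the unstable directions; both
parts may be multiplicative. For additive noise, one Brownian motion or one Poisson
process acting along the first eigenfunction is enough. For the transition
probabilities and invariant measures, the bounds on the noise assumed in \cite{MW}
suffice, without non-degeneracy.
\item \emph{The path inequality needs no exponential moment and no boundedness of
the coefficients.} Large additive jumps may have any distribution, and
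multiplicative stable noise is allowed.
\item \emph{The deviation function on path space grows like $r^{m-1}\log r$ rather
than $r\log r$.} For $m\ge3$, either of the above conditions on the noise thus
gives $W_1H$ on $[0,T]$, $T\ge1$, with a constant of order $T$.
\end{itemize}
Theorem \ref{sharp} shows that this deviation function is optimal up to constants.
In the example used there, the path inequality holds although the law at time $T$
satisfies no non-trivial inequality \eqref{aWH}. Unlike those of \cite{MW}, our
constants are not explicit. The case of a Lipschitz reaction term, which is also
treated in \cite{MW}, is not considered here.

The method of \cite{Wu,Ma,Majka} rests on a decaying Lipschitz bound for the
semigroup, which can fail under our assumptions (Remark \ref{nocontr}). We use two
other estimates. The first is a tail bound for $\int_0^1\|X_t\|dt$, uniform in the
starting point, which comes from a family of rescaled bounded Lyapunov functions.
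The second says that any two path laws are at bounded Wasserstein distance,
uniformly in $T$.

Several ingredients are borrowed. The martingale argument that combines the two
estimates follows \cite{DGW}, and the passage from tails to Laplace transforms is as
in \cite{Goz}. It is known that superlinear damping improves moments and recurrence
under heavy-tailed noise \cite{KP,WXX}. For the second estimate we adapt the
generalized couplings of \cite{BKS,HMS}, controlling the jump intensity in the
manner of \cite{BDM}. In the additive case we use the idea of Butkovsky and
Scheutzow \cite{BS} that noise in a positive direction can reverse the order of two
solutions. Exponential ergodicity is a by-product; related ergodicity results are in
\cite{BS,SXX,WXX}.

Section 2 contains the framework, the main theorem and its proof, apart from the
coupling estimate. That estimate is proved in Section 3. Section 4 deals with
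optimality.

\section{Transportation cost inequalities for SPDE with L\'evy noise and
superquadratic damping}

\subsection{SPDE with L\'evy noise and superquadratic damping}

Let $\mathcal O$ be a bounded, connected, smooth Euclidean domain. Put
$\HH=L^2(\mathcal O)$, with norm $\|\cdot\|$ and inner product
$\langle\cdot,\cdot\rangle$, and $\VV=H_0^1(\mathcal O)$, with
$\|z\|_\VV=\|\nabla z\|$. The brackets also denote duality pairings. The Dirichlet
eigenvalues of $-\Delta$ are $\lambda_1<\lambda_2\le\cdots$, with orthonormal
eigenfunctions $e_1>0,e_2,\dots$.

On a filtered probability space satisfying the usual conditions, let $\beta$ be a
cylindrical Brownian motion on $\HH$. Let $N$ be an independent Poisson random
measure on $\rr_+\times\XX$ with intensity $dt\,\vartheta(dv)$, and let
$\widetilde N$ be its compensated version. Here $\XX$ is Polish, $\vartheta$ is
$\sigma$-finite, and $\XX=\XX_0\cup\XX_1$ is a Borel partition. We study
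\begin{equation}\label{SPDE}
\begin{split}
dX_t={}&\big(\Delta X_t+f(X_t)\big)dt+\sigma(X_t)d\beta_t\\
&+\int_{\XX_0}G(X_{t-},v)\widetilde N(dt,dv)+\int_{\XX_1}G(X_{t-},v)N(dt,dv)
\end{split}
\end{equation}
under the following standing assumptions.
\begin{itemize}
\item[(H1)] $f:\rr\to\rr$ is continuous, and for some $m>2$, $C_1\in\rr$ and
$c_1,C_f>0$,
\[
|f(r)|\le C_f(1+|r|^m),\qquad (f(r)-f(s))(r-s)\le C_1|r-s|^2-c_1|r-s|^{m+1}.
\]
\item[(H2)] $\sigma$ takes values in the Hilbert--Schmidt operators on $\HH$, and
$\|\sigma(x)-\sigma(y)\|_{\HS}\le C_\sigma\|x-y\|$.
\item[(H3)] $G:\HH\times\XX\to\HH$ is measurable, $\vartheta(\XX_1)<\infty$ and
$\int_{\XX_0}\|G(0,v)\|^2\vartheta(dv)<\infty$. For some $p\in(0,2]$ and
$C_G,C_G'\ge0$,
\begin{gather*}
\int_{\XX_0}\|G(x,v)-G(y,v)\|^2\vartheta(dv)\le C_G\|x-y\|^2,\\
\int_{\XX_1}\big(\|x-y+G(x,v)-G(y,v)\|^p-\|x-y\|^p\big)^+\vartheta(dv)
\le \tfrac p2C_G'\|x-y\|^p .
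\end{gather*}
\end{itemize}
Every polynomial of odd degree $m\ge3$ with negative leading coefficient satisfies
(H1). The last inequality in (H3) holds if the Lipschitz constant of $G(\cdot,v)$
belongs to $L^p(\XX_1,\vartheta)$. If the jumps with marks in $\XX_1$ are additive,
it holds with $p=2$ and $C_G'=0$, whatever their size. Set
\begin{equation}\label{K}
L=2C_1+C_\sigma^2+C_G+C_G',\qquad K=2\lambda_1-L .
\end{equation}
Global dissipativity is the condition $K>0$, which we do not assume. By H\"older's
inequality, with $\kappa=c_1|\mathcal O|^{-(m-1)/2}$,
\begin{equation}\label{damp}
\langle f(x)-f(y),x-y\rangle\le C_1\|x-y\|^2-\kappa\|x-y\|^{m+1},
\qquad x,y\in L^{m+1}(\mathcal O).
\end{equation}

A solution is an adapted c\`adl\`ag $\HH$-valued process whose paths lie in
$L^2(0,T;\VV)\cap L^{m+1}((0,T)\times\mathcal O)$ for every $T$, and which
satisfies \eqref{SPDE} when tested against $\VV\cap L^{m+1}(\mathcal O)$. The
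variational theory gives the following.

\begin{theorem}[\cite{GS,Nee}]\label{wp}
Under (H1)--(H3), equation \eqref{SPDE} has a pathwise unique solution for every
$\mathcal F_0$-measurable initial value. This remains true if one adds a
progressively measurable $\HH$-valued drift $b(t,\omega,x)$ that has linear growth
and is Lipschitz on bounded sets in $x$, uniformly in $(t,\omega)$.
\end{theorem}

Indeed, \cite{Nee} treats sums of hemicontinuous operators on different Banach
spaces, under joint monotonicity and coercivity conditions and separate growth
conditions. Here the operators are $\Delta+b$ on $\VV$, with exponent $2$, and $f$
on $L^{m+1}(\mathcal O)$, with exponent $m+1$. For globally Lipschitz $b$ those
conditions follow directly from (H1)--(H3). General $b$ and $X_0$ are handled by
truncation, and the jumps with marks in $\XX_1$ are inserted one at a time. As
usual, pathwise uniqueness gives uniqueness in law and the Markov property.

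We write $X^x$ for the solution starting at $x$ and $P_t$ for the transition
semigroup. The law of the solution with initial law $\nu$ on the Skorokhod space
$\DD_T=\DD([0,T];\HH)$ is $\pp_\nu^T$, and $\pp_x^T=\pp_{\delta_x}^T$. We use
\[
d(x,y)=\|x-y\|\ \text{ on }\HH,\qquad
d_{L^1}(\xi,\xi')=\int_0^T\|\xi_t-\xi'_t\|dt\ \text{ on }\DD_T .
\]
The positive constants $c,C$ may change from line to line. They never depend on
$T$ or on the initial condition.

Each of the next two conditions will serve as a substitute for $K>0$.
\begin{itemize}
\item[(H4)] There are $\delta\in(0,1)$ and $a>0$ with the following property. For
every $y\in\HH$ and every $z\in\VV$ such that
\begin{equation}\label{cone}
0<\|z\|\le1,\qquad 2\|z\|_\VV^2<(L+\delta)\|z\|^2,
\end{equation}
at least one of the inequalities
\[
\text{(i)}\ \ \|\sigma(y)^*z\|\ge\delta\|z\|,\qquad\qquad
\text{(ii)}\ \ \vartheta(A(y,z))\ge\delta\|z\|^{-a}
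\]
holds, where $A(y,z)=\{v\in\XX:\|z-G(y,v)\|^2\le(1-\delta)\|z\|^2\}$.
\item[(H4$'$)] $\sigma$ and $G$ do not depend on $x$. For some $\delta>0$, either
$\sigma h_0\ge\delta e_1$ for some $h_0\in\HH$, or
$\vartheta\{v:G(v)\ge\delta e_1\}>0$.
\end{itemize}
Inequalities between elements of $\HH$ are understood almost everywhere on
$\mathcal O$.

\begin{remark}\label{examples}
If $K>0$, then (H4) holds, because no $z$ satisfies \eqref{cone} when
$\delta\le K$. In general, let $2\lambda_{k+1}>L$ and let $\Pi_k$ be the orthogonal
projection onto $\HH_k=\operatorname{span}(e_1,\dots,e_k)$. Since
$\lambda_{k+1}\|z-\Pi_kz\|^2\le\|z\|_\VV^2$, there is $\eta>0$ such that
\eqref{cone} implies $\|\Pi_kz\|\ge\eta\|z\|$ for all small $\delta$. Hence (H4)
holds in the following two cases.

(a) There are uniformly bounded operators $\Theta(y):\HH_k\to\HH$ with
$\sigma(y)\Theta(y)=I$ on $\HH_k$. Then
$\|\Pi_kz\|^2=\langle\Theta(y)\Pi_kz,\sigma(y)^*z\rangle
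\le C\|\Pi_kz\|\|\sigma(y)^*z\|$, which gives (i).

(b) The jump noise contains, as an independent component,
$\sum_{i\le k}g_i(X_{t-})e_i\,d\ell^i_t$. Here the $\ell^i$ are independent
symmetric $a$-stable processes, $0<a<2$, and the $g_i$ are Lipschitz with
$\inf g_i>0$. This component satisfies (H3) for any $p<a$. Choose $i\le k$ such
that $z_i=\langle z,e_i\rangle$ satisfies $z_i^2\ge\eta^2\|z\|^2/k$. The jumps $v$
of $\ell^i$ with $g_i(y)v/z_i\in[1/2,1]$ have intensity at least $c\|z\|^{-a}$, and
for them $\|z-g_i(y)ve_i\|^2\le\|z\|^2-\frac34z_i^2$. This gives (ii).
\end{remark}

The last condition consists of the bounds on the noise used in \cite{MW}. We need
it only for laws at a fixed time.
\begin{itemize}
\item[(H5)] $\|\sigma(x)\|_{\HS}\le\bar\sigma$ and $\|G(x,v)\|\le\bar G(v)$ for all
$x,v$, and $\gamma(\lambda_0)<\infty$ for some $\lambda_0>0$, where
\[
\gamma(\lambda)=\frac{\bar\sigma^2\lambda^2}2
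+\int_\XX\big(e^{\lambda\bar G(v)}-1-\lambda\bar G(v)\big)\vartheta(dv).
\]
\end{itemize}

\subsection{Transportation cost inequalities}

Define
\[
\alpha_m(r)=r(1+r)^{m-2}\log(1+r),\qquad r\ge0 .
\]
This function behaves like $r^2$ at zero and like $r^{m-1}\log r$ at infinity. It
is convex: differentiate twice, and use that $g(r)=r\log(1+r)$ is convex with
$g\le rg'$. Moreover $\alpha_m(r/C)\ge C^{-m}\alpha_m(r)$ for $C\ge1$, and
$\alpha_m(r)\ge r^2$ if $m\ge3$.

\begin{theorem}\label{main}
Assume (H1)--(H3).
\begin{itemize}
\item[(1)] If (H4) or (H4$'$) holds, then \eqref{SPDE} has a unique invariant
probability measure $\mu$. With $p$ as in (H3),
\[
W_{p,d}(\nu P_t,\mu)\le Ce^{-ct},\qquad t\ge1,\quad \nu\in\mathcal M_1(\HH).
\]
\item[(2)] If (H5) holds, there is $C$ such that the function
$\psi(\lambda)=C(\lambda\wedge\lambda^2)(1+\gamma(\lambda)/\lambda)^{1/m}$, with
$\psi(0)=0$, satisfies
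\begin{equation}\label{fixed}
\psi^*\big(W_{1,d}(\nu,\pi)\big)\le\Ent(\nu|\pi),\qquad\nu\in\mathcal M_1(\HH).
\end{equation}
Here $\pi$ is any transition probability $P_T(x,\cdot)$ with $T>0$, $x\in\HH$, or
any invariant probability measure.
\item[(3)] If (H4) or (H4$'$) holds, there is $c>0$ such that for all $T\ge1$ and
all $\nu\in\mathcal M_1(\HH)$,
\begin{equation}\label{path}
cT\,\alpha_m\Big(\frac1TW_{1,d_{L^1}}(\qq,\pp_\nu^T)\Big)\le\Ent(\qq|\pp_\nu^T),
\qquad\qq\in\mathcal M_1(\DD_T).
\end{equation}
If moreover $m\ge3$, then
$W_{1,d_{L^1}}(\qq,\pp_\nu^T)\le\sqrt{c^{-1}T\,\Ent(\qq|\pp_\nu^T)}$.
Under (H1)--(H3) alone, \eqref{path} holds with the prefactor $cT$ replaced by $c$.
\end{itemize}
\end{theorem}

\begin{remark}
The cubic equation of \cite{MW} is the case $\mathcal O=(0,1)$, $m=3$,
$\XX_1=\emptyset$, $p=2$, with $K>0$ and (H5). All three parts apply to it. If
$\gamma\not\equiv0$, then $\gamma(\lambda)\ge c\lambda^2$, so $\psi\le C\gamma$ and
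$\psi^*(r)\ge C\gamma^*(r/C)$. Thus \eqref{fixed} extends the time-uniform bound of
\cite{MW}, up to constants, to all $K\in\rr$. If $\bar G=0$, then $\psi^*(r)\ge
cr^{m+1}$ for large $r$.

The factor $T$ in \eqref{path} does require some condition on the noise. Without
noise, and with $f(r)=C_1r-r^3$ and $C_1>\lambda_1$, there are two equilibria
$\pm x_*\ne0$. Take $\nu=\frac12(\delta_{x_*}+\delta_{-x_*})$ and
$\qq=\pp_{x_*}^T$. The distance is then $T\|x_*\|$, while the entropy is $\log2$.
\end{remark}

As in \cite{Wu,MW}, the path inequality yields concentration of empirical means.

\begin{corollary}\label{cor}
Assume (H1)--(H3) and either (H4) or (H4$'$). For a non-empty family $\mathcal A$ of
$1$-Lipschitz functions on $\HH$, put
\[
U_T=\sup_{F\in\mathcal A}\Big(\frac1T\int_0^TF(X_t)dt-\mu(F)\Big).
\]
Then, for every initial law,
\[
\pp(U_T>\ee U_T+r)\le\exp\big(-cT\alpha_m(r)\big),\qquad T\ge1,\ r>0 .
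\]
This applies in particular to $U_T=W_{1,d}(T^{-1}\int_0^T\delta_{X_t}dt,\mu)$.
\end{corollary}

The proof of the theorem uses Propositions \ref{tail} and \ref{expmom} of the next
subsection, Proposition \ref{coupling} of Section 3, and the following elementary
lemma (compare \cite{Goz}).

\begin{lemma}\label{laplace}
Let $A\ge1$. Suppose that $\ee\zeta=0$ and $|\zeta|\le I+A$, where $I\ge0$ and
$\ee e^{\alpha_m(I/A)}\le A$. Then
$\log\ee e^{\lambda\zeta}\le\alpha_m^*(C\lambda)$ for all $\lambda\ge0$, with $C$
depending only on $A$ and $m$.
\end{lemma}

\begin{proof}
Young's inequality $\lambda I\le\alpha_m(I/A)+\alpha_m^*(A\lambda)$ gives
\begin{equation}\label{young}
\log\ee e^{\lambda|\zeta|}\le\log A+A\lambda+\alpha_m^*(A\lambda)<\infty .
\end{equation}
Hence, for $\lambda\le1$, we have
$\ee e^{\lambda\zeta}\le1+\lambda^2\ee[\zeta^2e^{|\zeta|}]\le e^{C\lambda^2}$. Since
$\alpha_m(r)\le Cr^2$ on $[0,1]$, we also have
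$\alpha_m^*(\lambda)\ge c(\lambda\wedge\lambda^2)$. Using \eqref{young} for
$\lambda\ge1$, we obtain $\log\ee e^{\lambda\zeta}\le C\alpha_m^*(A\lambda)$ for all
$\lambda\ge0$. Finally, $C\alpha_m^*(A\lambda)\le\alpha_m^*(CA\lambda)$ for $C\ge1$,
by convexity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) Apply Proposition \ref{coupling}(b) with $\nu'=\nu P_s$. It shows that
$(\nu P_t)$ is Cauchy, as $t\to\infty$, for the complete Wasserstein metric
associated with $1\wedge\|x-y\|^{p\wedge1}$. The semigroup is Feller by Lemma
\ref{diff}(a), so the limit $\mu$ is invariant. Taking $\nu'=\mu$ gives the rate of
convergence and uniqueness.

(2) Let $F$ be bounded and $1$-Lipschitz on $\HH$, and put
$\zeta=F(X_T)-\ee F(X_T)$. Let $\bar X$ solve the equation without noise, with
$\bar X_0=X_0$. If $X_0=x$, then $\bar X_T$ is deterministic, so
\[
|\zeta|\le\|X_T-\bar X_T\|+\ee\|X_T-\bar X_T\| .
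\]
If $X_0$ has an invariant law, take $T=1$. By \eqref{damp},
$\frac d{dt}\|\bar X_t\|^2\le C-\kappa\|\bar X_t\|^{m+1}$, so $\|\bar X_1\|\le C$
whatever $X_0$ is. The same bound on $|\zeta|$ therefore holds up to an additive
constant. In both cases Proposition \ref{expmom} and Jensen's inequality give
\[
\log\ee e^{\lambda|\zeta|}\le C(1+\lambda)\big(1+\gamma(\lambda)/\lambda\big)^{1/m},
\qquad\lambda>0 .
\]
For $\lambda\ge\lambda_0/2$ this is at most $\psi(\lambda)$, if the constant in
$\psi$ is large enough. For $\lambda\le\lambda_0/2$, the bound at $\lambda_0$ gives
$\log\ee e^{\lambda\zeta}\le\lambda^2\ee[\zeta^2e^{\lambda_0|\zeta|/2}]
\le C\lambda^2\le\psi(\lambda)$. Theorem \ref{GL} yields \eqref{fixed}.

(3) Let $F$ be bounded and $1$-Lipschitz on $(\DD_T,d_{L^1})$, and put
\[
w_T(x,y)=W_{1,d_{L^1}}(\pp_x^T,\pp_y^T),\qquad w_0=0 .
\]
For $s\le T$, let $\Phi_s(\xi,x)$ be the expected value of $F$ on the path that
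equals $\xi$ on $[0,s)$ and $X^x_{\cdot-s}$ on $[s,T]$. By the Markov property,
$\ee[F(X)|\mathcal F_s]=\Phi_s(X,X_s)$. Moreover,
\begin{equation}\label{Phi}
|\Phi_s(\xi,x)-\Phi_s(\xi',y)|\le\int_0^s\|\xi_t-\xi_t'\|dt+w_{T-s}(x,y).
\end{equation}
Put $n=\lceil T\rceil$, $t_k=k\wedge T$ and $I_k=\int_{t_{k-1}}^{t_k}\|X_t\|dt$. By
Proposition \ref{tail},
\begin{equation}\label{Ik}
\ee\big[e^{\alpha_m(I_k/C)}\,\big|\,\mathcal F_{t_{k-1}}\big]\le C,\qquad
\ee[I_k|\mathcal F_{t_{k-1}}]\le C .
\end{equation}

Assume (H4) or (H4$'$). By Proposition \ref{coupling}(a), $w_s(x,y)\le B$ for all
$s,x,y$. Let $M_k=\ee[F(X)|\mathcal F_{t_k}]$. By \eqref{Phi}, $M_k$ differs by at
most $I_k+B$ from the $\mathcal F_{t_{k-1}}$-measurable variable
$\Phi_{t_k}(X1_{[0,t_{k-1})},0)$. Therefore
\[
|M_k-M_{k-1}|\le I_k+\ee[I_k|\mathcal F_{t_{k-1}}]+2B\le I_k+C .
\]
Also $|M_0-\ee F(X)|\le B$. Apply Lemma \ref{laplace} conditionally to each of these
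$n+1$ martingale differences. This gives
\begin{equation}\label{pathlap}
\log\ee e^{\lambda(F(X)-\ee F(X))}\le(n+1)\alpha_m^*(C\lambda)
\le T\alpha_m^*(3C\lambda).
\end{equation}
The conjugate of the right-hand side is
$T\alpha_m(r/(3CT))\ge cT\alpha_m(r/T)$, so Theorem \ref{GL} gives \eqref{path}. The
assertion for $m\ge3$ follows from $\alpha_m(r)\ge r^2$.

Now assume only (H1)--(H3), and put $I=n^{-1}\sum_kI_k$. Then
$|F(X)-\ee F(X)|/n\le I+\ee I$. By \eqref{Ik} and convexity,
$\ee e^{\alpha_m(I/C)}\le C$. Lemma \ref{laplace} bounds the left-hand side of
\eqref{pathlap} by $\alpha_m^*(Cn\lambda)$, and Theorem \ref{GL} gives the last
assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Proposition \ref{tail} and stationarity, $\mu$ has a finite first moment. The
variable $TU_T$ is an integrable $1$-Lipschitz function of the path. By truncation
and Fatou's lemma it satisfies \eqref{pathlap}. Chebyshev's inequality gives the
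claim.
\end{proof}

\subsection{A priori estimates}

We first record the form of It\^o's formula that we need. Let $Z$ be a solution or a
difference of two solutions, written as
\[
dZ_t=b_tdt+\Sigma_td\beta_t+\int_{\XX_0}g_t(v)\widetilde N(dt,dv)
+\int_{\XX_1}g_t(v)N(dt,dv).
\]
It\^o's formula for $S_t=\|Z_t\|^2$ holds by \cite[Theorem 2.1]{GS}, applied between
the jumps with marks in $\XX_1$. Let $\chi\in C^2([0,\infty))$ be increasing and
concave, and put $j_t(v)=\chi(\|Z_{t-}+g_t(v)\|^2)-\chi(S_{t-})$. Suppose that $j$ is
integrable over $[0,T]\times\XX_1$ for every $T$. The one-dimensional It\^o formula
and concavity give
\begin{equation}\label{ito}
d\chi(S_t)\le\Big[\chi'(S_t)\Big(2\langle b_t,Z_t\rangle+\|\Sigma_t\|_{\HS}^2
+\int_{\XX_0}\|g_t\|^2d\vartheta\Big)+\int_{\XX_1}j_t\,d\vartheta\Big]dt+dM_t .
\end{equation}
The two sides differ only in their $dt$ terms, and $M$ is the local martingale
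\[
dM_t=2\chi'(S_t)\langle Z_t,\Sigma_td\beta_t\rangle
+\int_\XX j_t(v)\widetilde N(dt,dv),\qquad M_0=0.
\]

\begin{proposition}\label{tail}
Assume (H1)--(H3), and let $1\le q<m-1$. There are $c,R_0>0$ such that
\begin{equation}\label{tailbound}
\sup_{x\in\HH}\pp\Big(\int_0^1\|X_t^x\|^qdt>2R^q\Big)
\le\exp(-cR^{m-1}\log R),\qquad R\ge R_0 .
\end{equation}
Consequently $\sup_x\ee\int_0^1\|X^x_t\|^qdt<\infty$, and for some $C$,
\[
\sup_{x\in\HH}\ee\exp\Big\{\alpha_m\Big(\frac1C\int_0^1\|X_t^x\|dt\Big)\Big\}\le C .
\]
\end{proposition}

\begin{proof}
Let $R\ge1$. No constant below depends on $R$. Put
\[
\eta=\frac{m-1-q}2,\qquad \chi(s)=1-(1+s/R^2)^{-\eta},\qquad U(x)=\chi(\|x\|^2).
\]
Then $0\le U\le1$ and $\chi'(s)=\eta R^{2\eta}(R^2+s)^{-\eta-1}$. It follows that
\begin{equation}\label{chi}
\chi'(s)\le\frac\eta{1+s},\qquad
\chi'(s)s^{(m+1)/2}\ge cR^{m-1-q}s^{q/2}1_{\{s\ge R^2\}} .
\end{equation}
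In particular $\|\nabla U(x)\|\le C/(1+\|x\|)$. This implies
\begin{equation}\label{Ujump}
|U(x+g)-U(x)|\le1\wedge\frac{C\|g\|}{1+\|x\|},\qquad x,g\in\HH .
\end{equation}
Indeed, one uses the mean value theorem if $\|g\|\le(1+\|x\|)/2$, and $0\le U\le1$
otherwise.

Apply \eqref{ito} to $Z=X=X^x$. By (H2), (H3) and \eqref{damp} with $y=0$, the
factor multiplying $\chi'(S_t)$ is at most $C(1+S_t)-2\kappa S_t^{(m+1)/2}$. The
integral over $\XX_1$ is at most $\vartheta(\XX_1)$. Thus \eqref{chi} gives
\begin{equation}\label{key}
cR^{m-1-q}\int_0^1\|X_t\|^q1_{\{\|X_t\|\ge R\}}dt\le C+M_1 .
\end{equation}
The jumps of $M$ are bounded by $1$. By the gradient bound and \eqref{Ujump},
\[
\langle M\rangle_1\le\vartheta(\XX_1)+C\int_0^1
\frac{\|\sigma(X_t)\|_{\HS}^2+\int_{\XX_0}\|G(X_t,v)\|^2\vartheta(dv)}
{(1+\|X_t\|)^2}dt\le C .
\]
Because $|\Delta M|\le1$, the process
$\exp(\lambda M_t-(e^\lambda-1-\lambda)\langle M\rangle_t)$ is a supermartingale for
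every $\lambda\ge0$. On the event in \eqref{tailbound}, the integral in \eqref{key}
exceeds $R^q$, so $M_1\ge cR^{m-1}-C$. With $\lambda=\log R$, the probability of
this event is at most
\[
\exp\big(CR-(cR^{m-1}-C)\log R\big).
\]
Since $m>2$, this proves \eqref{tailbound}. The other two assertions follow by
integrating the tail. For the last one take $q=1$ and use
$\alpha_m(r/C)\le\alpha_m(r)/C$ for $C\ge1$.
\end{proof}

\begin{proposition}\label{expmom}
Assume (H1)--(H3) and (H5). Let $\partial_t\bar X=\Delta\bar X+f(\bar X)$ with
$\bar X_0=X_0$. For every initial law and all $T,\lambda>0$,
\[
\log\ee e^{\lambda\|X_T-\bar X_T\|}
\le C(1+\lambda)\big(1+\gamma(\lambda)/\lambda\big)^{1/m}.
\]
\end{proposition}

\begin{proof}
We may assume $\gamma(\lambda)<\infty$. Apply \eqref{ito} with $Z=X-\bar X$ and
$\chi(s)=\sqrt{1+s}$, and write $V_t=\chi(S_t)$. Here $|j_t|\le\bar G$. By (H5),
$\int_\XX\bar G^2d\vartheta<\infty$, and hence $\int_{\XX_1}\bar Gd\vartheta<\infty$.
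Using \eqref{damp}, we find $C_0>0$ and $c_0\in(0,1]$ such that
\[
dV_t\le(C_0-c_0V_t^m)dt+dM_t .
\]
The bracket of the continuous part of $M$ grows at rate at most $\bar\sigma^2$. Also
$e^{\lambda j}-1-\lambda j\le e^{\lambda\bar G}-1-\lambda\bar G$. Define $R\ge1$ by
$c_0R^m=C_0+1+\gamma(\lambda)/\lambda$. By It\^o's formula, the drift of
$e^{\lambda V_t}$ is at most
\[
e^{\lambda V_t}\big(\lambda C_0-\lambda c_0V_t^m+\gamma(\lambda)\big)
=\lambda e^{\lambda V_t}\big(c_0R^m-c_0V_t^m-1\big)
\le\lambda\big(R^me^{\lambda R}-e^{\lambda V_t}\big).
\]
So $e^{\lambda t}(e^{\lambda V_t}-R^me^{\lambda R})$ is a local supermartingale. It is
bounded below on $[0,T]$, and it is non-positive at time $0$ because $V_0=1$. Hence
$\ee e^{\lambda V_T}\le R^me^{\lambda R}\le e^{(m+\lambda)R}$, which is the claim.
\end{proof}

\section{Coupling estimates without global dissipativity}

This section proves the remaining ingredient of Theorem \ref{main}. Recall that
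$w_T(x,y)=W_{1,d_{L^1}}(\pp_x^T,\pp_y^T)$.

\begin{proposition}\label{coupling}
Assume (H1)--(H3) and either (H4) or (H4$'$). Then
\begin{itemize}
\item[(a)] $B:=\sup_{T>0}\sup_{x,y\in\HH}w_T(x,y)<\infty$;
\item[(b)] $W_{p,d}(\nu P_t,\nu'P_t)\le Ce^{-ct}$ for all $t\ge1$ and
$\nu,\nu'\in\mathcal M_1(\HH)$.
\end{itemize}
\end{proposition}

\subsection{Noise that is non-degenerate in the unstable directions}

Assume (H4). This condition remains true when $a$ is decreased, so we take $a\le p$.
We steer a second process towards $X^x$ by a shift of the Brownian motion and by
additional jumps.

Fix $\rho\ge0$ and write $\hat z=z/(1\vee\|z\|)$. Let $u(y,z)$ be $\rho$ times the
projection of $\sigma(y)^*\hat z$ onto the closed ball with centre $0$ and radius
$\|\hat z\|$. Put
\[
\varphi(y,z,v)=\frac{\rho\,1_{A(y,\hat z)}(v)}{\vartheta(A(y,\hat z))}
\quad\text{if }z\ne0\text{ and }\vartheta(A(y,\hat z))\ge\delta\|\hat z\|^{-a},
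\]
and $\varphi=0$ otherwise. The denominator is finite by (H3), because
$\|G(y,v)\|\ge(1-\sqrt{1-\delta})\|\hat z\|$ on $A(y,\hat z)$. We have
\begin{equation}\label{ctrl}
\|u\|\le\rho\|\hat z\|,\qquad 0\le\varphi\le\frac\rho\delta,\qquad
\int_\XX\varphi\,d\vartheta\le\rho,\qquad
\int_\XX\varphi^2d\vartheta\le\frac{\rho^2}\delta\|\hat z\|^a .
\end{equation}

Let $N'$ be a Poisson random measure on $\rr_+\times\XX\times(0,\infty)$ with
intensity $dt\,\vartheta(dv)\,ds$, independent of $(\beta,N)$, and enlarge the
filtration accordingly. Given $x,y\in\HH$, put $X=X^x$ and let $Y$ solve
\begin{equation}\label{Y}
\begin{split}
dY_t={}&\big(\Delta Y_t+f(Y_t)\big)dt+\sigma(Y_t)(d\beta_t+u_tdt)
+\int_{\XX_0}G(Y_{t-},v)\widetilde N(dt,dv)\\
&+\int_{\XX_1}G(Y_{t-},v)N(dt,dv)+\int_\XX G(Y_{t-},v)N^+(dt,dv),\qquad Y_0=y .
\end{split}
\end{equation}
Here $Z=X-Y$, $u_t=u(Y_{t-},Z_{t-})$, $\varphi_t(v)=\varphi(Y_{t-},Z_{t-},v)$, and
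\[
N^+(dt,dv)=\int_0^\infty1_{\{s\le\varphi_t(v)\}}N'(dt,dv,ds).
\]
The projection onto a centred ball is $1$-Lipschitz in the point and in the radius.
So $y\mapsto\sigma(y)u(y,X_{t-}-y)$ is an admissible drift in Theorem \ref{wp}.
Equation \eqref{Y} is therefore solved successively between the points of $N^+$.
These points do not accumulate, because their total rate is at most $\rho$. For
$\rho=0$ we have $Y=X^y$, and (H4) plays no role.

\begin{lemma}\label{diff}
Assume (H1)--(H3), and consider the two cases
\begin{itemize}
\item[(a)] $\rho=0$ and $K'=K$;
\item[(b)] (H4) holds, $\rho$ is a sufficiently large constant, and $K'=\delta$.
\end{itemize}
In each case, for all $x,y\in\HH$,
\begin{align}
\ee\|Z_t\|^p&\le e^{-pK't/2}\|x-y\|^p, && t\ge0,\label{d1}\\
\ee\|Z_t\|^p&\le Ce^{-pK't/2}(1\wedge\|x-y\|)^p, && t\ge1.\label{d2}
\end{align}
\end{lemma}

\begin{proof}
The effect of the controls on $S_t=\|Z_t\|^2$ is described by
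\[
\Gamma(y,z)=2\langle\sigma(y)u(y,z),z\rangle
+\int_\XX\big(\|z\|^2-\|z-G(y,v)\|^2\big)\varphi(y,z,v)\vartheta(dv).
\]
The first term equals
$2\rho(1\vee\|z\|)\|\sigma(y)^*\hat z\|\min(\|\sigma(y)^*\hat z\|,\|\hat z\|)$. For
$v\in A(y,\hat z)$ and $G=G(y,v)$ we have $\langle G,\hat z\rangle\ge0$, and so
\[
\|z\|^2-\|z-G\|^2=2\langle G,z\rangle-\|G\|^2
\ge2\langle G,\hat z\rangle-\|G\|^2\ge\delta\|\hat z\|^2 .
\]
Both terms of $\Gamma$ are thus non-negative. By (H4),
\begin{equation}\label{gain}
\Gamma(y,z)\ge\rho\delta^2(1\wedge\|z\|^2)\qquad
\text{whenever }2\|z\|_\VV^2<(L+\delta)\|z\|^2 .
\end{equation}

Formula \eqref{ito} applies to $Z$ between the points of $N^+$. We compensate the
jumps of $\chi(S)$ at those points and bound their compensator by concavity. By
(H2), (H3) and \eqref{damp}, the total factor multiplying $\chi'(S_t)$ is then at
most
\[
D_t=-2\|Z_t\|_\VV^2+(L-C_G')S_t-2\kappa S_t^{(m+1)/2}-\Gamma(Y_t,Z_t).
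\]
We claim that, for almost every $t$,
\begin{equation}\label{D}
D_t\le-(K'+C_G')S_t-\kappa S_t^{(m+1)/2}.
\end{equation}
In case (a) this is Poincar\'e's inequality. In case (b), choose $\rho$ so that
\[
(L+\delta)s\le\rho\delta^2(1\wedge s)+\kappa s^{(m+1)/2}\qquad\text{for all }s\ge0.
\]
If $2\|Z_t\|_\VV^2\ge(L+\delta)S_t$, then \eqref{D} follows from $\Gamma\ge0$.
Otherwise it follows from \eqref{gain}.

Take $\chi(s)=\chi_\varepsilon(s)=(\varepsilon+s)^{p/2}$. By concavity,
$\chi_\varepsilon(s')-\chi_\varepsilon(s)\le((s')^{p/2}-s^{p/2})^+$. So (H3) bounds
the integral over $\XX_1$ in \eqref{ito} by $\frac p2C_G'S_t^{p/2}$, and
\begin{equation}\label{superm}
\chi_\varepsilon(S_t)+\int_0^t\Big[\chi_\varepsilon'(S_r)
\big((K'+C_G')S_r+\kappa S_r^{(m+1)/2}\big)-\tfrac p2C_G'S_r^{p/2}\Big]dr
\end{equation}
is a local supermartingale. The integrand is at least $-C\chi_\varepsilon(S_r)$.
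Hence $e^{-Ct}\chi_\varepsilon(S_t)$ is a non-negative supermartingale. It follows
that $h(t)=\ee\|Z_t\|^p$ is locally bounded. It also follows that \eqref{superm} has
an integrable lower bound on bounded intervals, so it is a true supermartingale.

As $\varepsilon\downarrow0$, we have
$s\chi_\varepsilon'(s)\uparrow\frac p2s^{p/2}$. Take expectations in \eqref{superm},
pass to the limit and use Jensen's inequality. With $\theta=(m-1)/p$ we get
\[
h(t)-h(s)\le-\frac p2\int_s^t\big(K'h(r)+\kappa h(r)^{1+\theta}\big)dr,
\qquad0\le s\le t .
\]
Therefore $e^{pK't/2}h(t)$ is non-increasing, which gives \eqref{d1}. The function
$\tilde h(t)=e^{-p|K'|t/2}h(t)$ is also non-increasing, and
$\tilde h'\le-\frac p2\kappa\tilde h^{1+\theta}$ almost everywhere. Hence
$\tilde h(1)\le(p\kappa\theta/2)^{-1/\theta}$. So $h(1)\le C$ for all $x,y$, and
\eqref{d2} follows.
\end{proof}

From now on $\rho$ is fixed as in case (b). By Lemma \ref{diff} and Jensen's
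inequality,
\begin{equation}\label{d3}
\ee(1\wedge\|Z_t\|)^r\le Ce^{-r\delta t/2}(1\wedge\|x-y\|)^r,
\qquad t\ge0,\quad0<r\le p .
\end{equation}

\begin{lemma}\label{entropy}
There is $C_2\ge1$ such that, for all $T>0$ and $x,y\in\HH$,
\[
\Ent\big(\Law(Y_{[0,T]})\,\big|\,\pp_y^T\big)\le C_2(1\wedge\|x-y\|)^a .
\]
\end{lemma}

\begin{proof}
The point measure $N^Y=N+N^+$ has compensator $(1+\varphi_t(v))dt\,\vartheta(dv)$.
Define
\[
\log\mathcal E_t=-\int_0^t\langle u_s,d\beta_s\rangle-\frac12\int_0^t\|u_s\|^2ds
-\int_0^t\!\!\int_\XX\log(1+\varphi_s)\,dN^Y
+\int_0^t\!\!\int_\XX\varphi_s\,d\vartheta\,ds .
\]
Then $\mathcal E$ is a positive local martingale. By \eqref{ctrl}, it is at most
$e^{\rho t}$ times a Brownian exponential martingale with bounded integrand. So it
is a martingale, and $\widetilde\pp=\mathcal E_T\pp$ is a probability measure
equivalent to $\pp$.

By Girsanov's theorem \cite[Chapter III.3]{JS}, under $\widetilde\pp$ and on $[0,T]$
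the process $\beta^Y=\beta+\int_0^\cdot u_sds$ is a cylindrical Brownian motion, and
$N^Y$ has compensator $dt\,\vartheta(dv)$. Hence $N^Y$ is a Poisson random measure
independent of $\beta^Y$ \cite[Chapter II.6]{IW}. Equation \eqref{Y} is exactly
\eqref{SPDE} driven by $(\beta^Y,N^Y)$, so $Y$ has law $\pp_y^T$ under
$\widetilde\pp$. Relative entropy decreases under measurable maps. The entropy in
the statement is therefore at most
\begin{align*}
\Ent(\pp|\widetilde\pp)=-\ee\log\mathcal E_T
&=\ee\int_0^T\Big[\frac12\|u_t\|^2
+\int_\XX\big((1+\varphi_t)\log(1+\varphi_t)-\varphi_t\big)d\vartheta\Big]dt\\
&\le\frac12\,\ee\int_0^T\Big[\|u_t\|^2+\int_\XX\varphi_t^2d\vartheta\Big]dt
\le\frac{\rho^2}\delta\int_0^\infty\ee(1\wedge\|Z_t\|)^adt .
\end{align*}
Now apply \eqref{d3} with $r=a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{coupling} under (H4)]
We first turn $(X,Y)$ into a true coupling, as in \cite{BKS,HMS}. Define a constant
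and a metric by
\[
\varepsilon=\tfrac14e^{-C_2},\qquad \varrho(x,y)=1\wedge\big(4C_2\|x-y\|^{a/2}\big).
\]
Note that $(1\wedge\|x-y\|)^{a/2}\le\varrho(x,y)\le4C_2(1\wedge\|x-y\|)^{a/2}$. By
\eqref{d3} we can fix $t_0\ge1$, independent of $x,y$, such that
$\ee\varrho(X_{t_0},Y_{t_0})\le\varepsilon\varrho(x,y)$.

The total variation distance, normalized to be at most $1$, is bounded by
$\sqrt{\Ent/2}$ and by $1-\frac12e^{-\Ent}$ \cite[Section 2.4]{Tsy}. Use Lemma
\ref{entropy} and glue a maximal coupling to $(X,Y)$. On an extended probability
space we obtain a process $Y'$ with law $\pp_y^{t_0}$ such that
\begin{equation}\label{TV}
\pp(Y'\ne Y_{[0,t_0]})\le\min\big(C_2\|x-y\|^{a/2},\,1-2\varepsilon\big)
\le(1-2\varepsilon)\varrho(x,y).
\end{equation}
Consequently,
\begin{equation}\label{contr}
\ee\varrho(X_{t_0},Y'_{t_0})\le(1-\varepsilon)\varrho(x,y).
\end{equation}

To prove (a), fix $q\in(1,m-1)$ and put $\tau=1-1/q$. By \eqref{TV} and \eqref{d3},
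$\ee(1\wedge\|X_t-Y'_t\|)^{1/\tau}\le C\varrho(x,y)$ for $t\le t_0$. We use
$\|z\|\le(1\wedge\|z\|)(1+\|z\|)$, H\"older's inequality and Proposition \ref{tail}
to get
\begin{align*}
\ee\int_0^{t_0}\|X_t-Y_t'\|dt
&\le C\varrho(x,y)^\tau\Big(\ee\int_0^{t_0}(1+\|X_t\|+\|Y_t'\|)^qdt\Big)^{1/q}
\le C_3\,\varrho(x,y)^\tau .
\end{align*}
Put $B_0=C_3/(1-(1-\varepsilon)^\tau)$. Suppose that $w_{kt_0}\le B_0\varrho^\tau$,
which is true for $k=0$. Apply \eqref{Phi} with $s=t_0$ and $T=(k+1)t_0$ to the pair
$(X,Y')$. Kantorovich duality, \eqref{contr} and Jensen's inequality give
\[
w_{(k+1)t_0}(x,y)\le C_3\varrho(x,y)^\tau+B_0\,\ee\varrho(X_{t_0},Y'_{t_0})^\tau
\le B_0\varrho(x,y)^\tau .
\]
By induction $w_{kt_0}\le B_0$ for all $k$. Since $w_T$ is non-decreasing in $T$,
this proves (a).

To prove (b), note that \eqref{contr} and duality give
$W_{1,\varrho}(\nu P_{kt_0},\nu'P_{kt_0})\le(1-\varepsilon)^k$. Write $t=kt_0+s$ with
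$1\le s<1+t_0$. Take a $\varrho$-optimal coupling at time $kt_0$, and then use the
same noise for both solutions during the remaining time $s$. By Lemma \ref{diff}(a),
$\ee\|X_s^x-X_s^y\|^p\le C\varrho(x,y)$. Hence
$W_{p,d}(\nu P_t,\nu'P_t)^p\le C(1-\varepsilon)^k$, which is (b).
\end{proof}

\subsection{Additive noise acting in a positive direction}

We use the weak maximum principle in the following form. Let
\[
V\in C([s,t];\HH)\cap L^2(s,t;\VV)\cap L^{m+1}((s,t)\times\mathcal O)
\]
satisfy $\partial_tV=\Delta V+\Psi$ with
$\Psi\in L^{(m+1)/m}((s,t)\times\mathcal O)$. Then
\begin{equation}\label{mp}
V_s\le0\ \text{ and }\ \Psi\le|C_1|V\text{ on }\{V>0\}
\quad\Longrightarrow\quad V\le0\text{ on }[s,t].
\end{equation}
Indeed, testing with $V^+$ gives $\frac d{dt}\|V^+\|^2\le2|C_1|\|V^+\|^2$.

\begin{lemma}\label{order}
Assume (H1)--(H3), with $\sigma$ and $G$ independent of $x$. Let $Z=X^x-X^y$. If
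$x\le y$, then $Z_t\le0$ for all $t$. For all $x,y\in\HH$ and $t>0$, almost surely,
\begin{equation}\label{add}
\|Z_t\|\le C\big(1+t^{-1/(m-1)}\big),\qquad
|Z_{t+1}|\le C\langle|Z_t|,e_1\rangle\,e_1 .
\end{equation}
\end{lemma}

\begin{proof}
The noise cancels, so $Z$ is continuous and
$\partial_tZ=\Delta Z+f(X^x)-f(X^y)$. The first assertion follows from \eqref{mp}.
By \eqref{damp}, $\frac d{dt}\|Z\|^2\le2C_1\|Z\|^2-2\kappa\|Z\|^{m+1}$. This gives
the first bound in \eqref{add}.

For almost every $t$ we have $Z_t\in L^{m+1}(\mathcal O)$. For such $t$, apply
\eqref{mp} to $V_s=\pm Z_{t+s}-e^{C_1s}e^{s\Delta}|Z_t|$. It gives
$|Z_{t+1}|\le e^{C_1}e^\Delta|Z_t|$, and by continuity this holds for every $t$. On
a bounded smooth domain the kernel of $e^\Delta$ is at most $Ce_1\otimes e_1$
\cite[Section 4.6]{Dav}. This gives the second bound.
\end{proof}

\begin{lemma}\label{swap}
Assume (H1)--(H3) and (H4$'$). For every bounded increasing Borel function $F$ on
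$\HH$,
\[
\osc(P_tF)\le Ce^{-ct}\osc F,\qquad\text{where }\osc F=\sup F-\inf F .
\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the $\HH$-valued L\'evy process formed by the noise terms of
\eqref{SPDE}. By \eqref{add}, there is a constant $R$ such that
$X_2^x-X_2^y\le Re_1$ for all $x,y$. Fix an integer $n\ge Re^{|C_1|}/\delta$. We
define a process $\mathcal L'$ that equals $\mathcal L$ on $[0,2]$ and is modified on
$[2,3]$ as follows.

If $\sigma h_0\ge\delta e_1$, put $J_t=n(t-2)$ and
$\mathcal L'_t=\mathcal L_t+J_t\sigma h_0$. Otherwise the set
$A=\{v:G(v)\ge\delta e_1\}$ has positive measure, which is finite by (H3). In that
case add $n$ independent jumps $G(v_i)$ at uniform times in $[2,3]$, with $v_i$
distributed as $\vartheta(\cdot\cap A)/\vartheta(A)$. Let $J_t$ count the added jumps
up to time $t$.

In both cases the law of $\mathcal L'$ on $[0,3]$ is absolutely continuous with
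respect to that of $\mathcal L$. In the first case this is the Cameron--Martin
theorem. In the second, only the law of the number of points in $[2,3]\times A$ has
changed, and a Poisson law charges every non-negative integer. So the total
variation distance between the two laws is at most $1-\varepsilon$, for some
$\varepsilon\in(0,1)$ independent of $x,y$.

The solution $X^y$ is a measurable function of $\mathcal L$. By absolute continuity,
the same function applied to $\mathcal L'$ gives the solution $Y$ with forcing
$\mathcal L'$ and $Y_0=y$. On $[2,3]$ put
\[
V_t=X_t^x-Y_t-r_te_1,\qquad r_t=Re^{|C_1|(t-2)}(1-J_t/n)\ge0 .
\]
Then $V_2\le0$. A unit increase of $J$ adds at least $\delta e_1$ to the forcing of
$Y$, and it lowers $r_te_1$ by at most $Re^{|C_1|}e_1/n\le\delta e_1$. Hence the
jumps of $V$ are non-positive, and between them $\partial_tV=\Delta V+\Psi$ with
\[
\Psi\le f(X^x)-f(Y)-(\lambda_1+|C_1|)r_te_1 .
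\]
By (H1), the right-hand side is at most $|C_1|V$ on $\{V>0\}$. So \eqref{mp} gives
$V_3\le0$. Since $r_3=0$, this means $X_3^x\le Y_3$, and
\[
P_3F(x)\le\ee F(Y_3)\le P_3F(y)+(1-\varepsilon)\osc F .
\]
By Lemma \ref{order}, $P_t$ preserves increasing functions. Iterating the last
inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{coupling} under (H4$'$)]
By Lemma \ref{order}, the function $F(x)=\ee\langle X_1^x-X_1^0,e_1\rangle$ is
bounded and increasing, and $|X^x-X^y|\le X^{x\vee y}-X^{x\wedge y}$. From
\eqref{add}, the Markov property and Lemma \ref{swap} we obtain, for $t\ge0$,
\begin{align*}
\ee\|X_{t+2}^x-X_{t+2}^y\|
&\le C\,\ee\langle X_{t+1}^{x\vee y}-X_{t+1}^{x\wedge y},e_1\rangle
=C\big(P_tF(x\vee y)-P_tF(x\wedge y)\big)\le Ce^{-ct}.
\end{align*}
The first bound in \eqref{add} is integrable on $[0,2]$, because $m>2$. Thus
$\ee\int_0^\infty\|X_t^x-X_t^y\|dt\le C$, which proves (a). That bound also gives
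$\|X_t^x-X_t^y\|\le C$ for $t\ge1$. Therefore $\ee\|X_t^x-X_t^y\|^2\le Ce^{-ct}$ for
$t\ge1$. Integrating with respect to $\nu\otimes\nu'$ proves (b).
\end{proof}

\section{Optimality of the inequality on path space}

Fix $m>2$, $C_1\in\rr$ and $b,\vartheta_0>0$. Consider
\begin{equation}\label{ex}
dX_t=\big(\Delta X_t+C_1X_t-|X_t|^{m-1}X_t\big)dt+\int_1^\infty ve_1\,N(dt,dv),
\end{equation}
where $\XX=\XX_1=[1,\infty)$ and $\vartheta([r,\infty))=\vartheta_0r^{-b}$ for
$r\ge1$. Conditions (H1)--(H3) and (H4$'$) hold, so \eqref{path} applies.

\begin{theorem}\label{sharp}
For equation \eqref{ex} with $X_0=0$, the following statements hold.
\begin{itemize}
\item[(1)] There are $C>0$ and $r_0\ge2$ such that, for all $T\ge1$ and $r\ge r_0$,
some $\qq\in\mathcal M_1(\DD_T)$ satisfies
\[
W_{1,d_{L^1}}(\qq,\pp_0^T)\ge Tr,\qquad \Ent(\qq|\pp_0^T)\le CTr^{m-1}\log r .
\]
In particular, $W_1H$ fails if $m<3$. If $m\ge3$, its best constant is of order $T$.
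\item[(2)] Let $\alpha\ge0$ be non-decreasing, and suppose that
$T\alpha(T^{-1}W_{1,d_{L^1}}(\qq,\pp_0^T))\le\Ent(\qq|\pp_0^T)$ for all $T\ge1$ and
all $\qq$. Then $\alpha\le C\alpha_m$.
\item[(3)] For $T\ge1$, the measure $P_T(0,\cdot)$ satisfies \eqref{aWH} with no
non-zero deviation function. The same is true of $\pp_0^T$ with the uniform metric.
\end{itemize}
\end{theorem}

\begin{proof}
(1) By \eqref{mp}, applied between jumps, $X_t\ge0$ for all $t$. For $R\ge2$ put
\[
k_R=2+\lambda_1+|C_1|+(R\|e_1\|_\infty)^{m-1}.
\]
For $t\ge s$, the function $Re^{-k_R(t-s)}e_1$ is a subsolution of the equation
without noise. Hence, if a jump with mark $v\ge R$ occurs at time $s$, then
\eqref{mp} gives
\begin{equation}\label{lower}
\|X_t\|\ge e^{-2}R,\qquad s\le t\le s+2/k_R .
\end{equation}

Divide $[0,T]$ into $\lceil k_RT\rceil$ equal intervals. Their length lies between
$1/(2k_R)$ and $1/k_R$. Independently of the others, each interval contains a jump
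with mark $v\ge R$ with probability at least
\begin{equation}\label{prob}
1-\exp\big(-\vartheta_0R^{-b}/(2k_R)\big)\ge cR^{-b-m+1}.
\end{equation}
Let $E_R$ be the event that every interval contains such a jump, and let $\qq$ be
the law of $X$ given $E_R$. Then
\[
\Ent(\qq|\pp_0^T)\le-\log\pp(E_R)\le CTR^{m-1}\log R .
\]
On $E_R$ the bound in \eqref{lower} holds for all $t\in[1/k_R,T]$, so
$\int_0^T\|X_t\|dt\ge TR/16$. By Proposition \ref{tail}, the unconditional mean of
this integral is at most $CT$. Thus $W_{1,d_{L^1}}(\qq,\pp_0^T)\ge TR/32$ for all
large $R$, uniformly in $T$. Take $R=32r$. The assertions on $W_1H$ follow from this
and Theorem \ref{main}(3).

(2) By part (1), $\alpha(r)\le C\alpha_m(r)$ for $r\ge r_0$. For small $r$ take
$T=1$. Let $F$ be the function $1\wedge\int_0^1\|\xi_t\|dt$ minus its mean under
$\pp_0^1$, and let $s^2>0$ be its variance. For $0\le\varepsilon\le1$, the measure
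$\qq=(1+\varepsilon F)\pp_0^1$ satisfies
\[
W_{1,d_{L^1}}(\qq,\pp_0^1)\ge\varepsilon s^2,\qquad
\Ent(\qq|\pp_0^1)\le\varepsilon^2s^2 .
\]
Hence $\alpha(r)\le r^2/s^2$ for $r\le s^2$. Monotonicity covers the remaining
values of $r$.

(3) By \eqref{lower} and \eqref{prob}, the event $\{\|X_T\|\ge e^{-2}R\}$ has
probability at least $cR^{-b-m+1}$. Conditioning either law on this event costs
entropy at most $C\log R$. Let $r_*$ be a median of $\|X_T\|$. The conditioned law is
at $W_1$-distance at least $(e^{-2}R-r_*)/2$ from the original one. A non-zero
deviation function grows at least linearly at infinity, so \eqref{aWH} fails for
large $R$.
\end{proof}

\begin{remark}\label{nocontr}
If $\vartheta_0<C_1-\lambda_1$, the semigroup of \eqref{ex} expands Lipschitz
constants exponentially. To see this, let $F(x)=\langle x,e_1\rangle^-$, so that
$P_tF(0)=0$. With probability $e^{-\vartheta_0t}$ there is no jump up to time $t$. On
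that event the solution starting at $-\varepsilon e_1$ satisfies
$0\le-X_s\le\varepsilon e^{(C_1-\lambda_1)s}e_1$ for $s\le t$. Testing the equation
with $e_1$ gives $F(X_t)=\varepsilon e^{(C_1-\lambda_1)t}+O(\varepsilon^m)$ as
$\varepsilon\to0$. Therefore
\[
\|P_tF\|_{\mathrm{Lip}}\ge e^{(C_1-\lambda_1-\vartheta_0)t}.
\]
So \eqref{path} holds in cases where the $W_1$-contraction used in
\cite{Wu,Ma,Majka,MW} is false.
\end{remark}

\end{document}
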